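\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newcommand{\sm}{\setminus}
\newcommand{\cc}{\mathfrak{c}}

\begin{document}
\parskip=.075in

\title[Lexicographic Utility without a Lexicographic Postulate]{Subjective Lexicographic Expected Utility without a Lexicographic Postulate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive subjective lexicographic expected utility, with arbitrarily many levels and level-dependent risk attitudes, from one preference over finite-valued Savage acts on a $\sigma$-algebra. We keep Savage's P1--P5 and replace his small-event continuity by two weaker conditions. These axioms are necessary and sufficient for a representation by convex-valued, finitely additive beliefs, each singular to those above it, in which every strict preference is decided at a highest level of difference. The representation is unique. This answers a question of Cruz Sanchez \cite{CS}, whose theorem assumes a lexicographic order, a separability axiom and a primitive family of indexed preferences. We also show that the hierarchy of levels is well ordered if it has fewer than continuum many elements or embeds in the real line, whereas every linear order is a lower segment of a hierarchy on a suitable state space.
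\end{abstract}

\maketitle

\section{Introduction}

A player in an infinite dynamic game must plan for a first deviation from equilibrium, for a second one, and so on. Each is infinitely less likely than the one before, and her attitude toward risk may change along the way. Cruz Sanchez \cite{CS} proposed a model of such an agent, Generalized Subjective Lexicographic Expected Utility, with a possibly infinite hierarchy of levels and a belief and a utility index at each level. His representation theorem rests on three strong assumptions. A preference for every event is given as a primitive. A separability axiom, $SE$, supplies a ``top event'' for every level. Finally, axiom $P0\frac12$ postulates that the unconditional preference combines the top-event preferences lexicographically. He leaves open how to derive the lexicographic order by relaxing an Archimedean axiom, and points to an obstacle: the levels are not known to be well ordered.

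We solve this problem without any of the three assumptions. Our only primitive is a preference $\succsim$ over finite-valued acts. We show that it satisfies our axioms if and only if there are a linearly ordered set $\Lambda$, convex-valued beliefs $P_\alpha$, each singular to the higher ones in a finitely additive sense, and nonconstant, ordinally equivalent utilities $u_\alpha$ with the following properties. Two acts are indifferent exactly when they tie at all levels, and $f\succ g$ exactly when, for some $\alpha\in\Lambda$,
\[
\int u_\alpha(f)\,dP_\alpha>\int u_\alpha(g)\,dP_\alpha
\]
and
\[
\int u_\beta(f)\,dP_\beta=\int u_\beta(g)\,dP_\beta\quad\text{for all }\beta>\alpha .
\]
The ordered set and the beliefs are unique, and each utility is unique up to a positive affine transformation. The existence of a deciding level is a conclusion of the theorem, and it holds even when $\Lambda$ is not well ordered.

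As for the axioms, we keep Savage's P1--P5. His P6 asks that the whole state space split into pieces too small to upset a given strict preference. We ask this only of some event that carries most of the advantage of the better act. Our last axiom excludes a nearly fair lottery with infinitely many tickets. Both conditions hold in Savage's model, and neither mentions levels.

Theorems \ref{T1} and \ref{T2} recover the hierarchy, the beliefs and the utilities from $\succsim$. Theorem \ref{T3} is the representation result. Theorem \ref{T4} concerns the shape of the hierarchy. It is well ordered if it embeds in the real line or has fewer than continuum many levels, and the latter bound is sharp. In general it can contain any linear order.

Theorem \ref{T5} compares our model with that of \cite{CS}. The axioms of \cite{CS} force uncountably many levels, and cannot hold if the $\sigma$-algebra is countably generated or contains a singleton. Ours allow Borel state spaces, Savage's own model, countable hierarchies, and levels without a top event. In one respect our representation is narrower: the rule postulated in \cite{CS} also ranks pairs of acts that differ at some levels but at no highest one. We show that its verdict on such pairs, if there are any, is a convention. Reversing it preserves P1--P5 and all the beliefs, utilities and indexed preferences.

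\subsection{Related Literature}

The closest work is \cite{CS}. We take from it the hierarchy of classes of events, the level-dependent utilities, and the idea that a preference given an event should be a conditional preference that survives small perturbations. There this last property is deduced from the postulated lexicographic order. Here it is the starting point, and we must prove that the relation it defines is a weak order.

Lexicographic expected utility goes back to Hausner \cite{Hau}. Blume, Brandenburger and Dekel \cite{BBD} derive lexicographic beliefs from a weakened Archimedean axiom, using objective lotteries, finitely many states and one utility index. Our theorem is an infinite, purely subjective counterpart of their result for beliefs with disjoint supports. We do not treat their overlapping supports. Fishburn and LaValle \cite{FL} allow infinitely many states but finitely many levels. In Savage's framework, Lehmann \cite{Leh} weakens the postulates to obtain a generalized qualitative probability, and Molnar \cite{Mol} proposes axioms for nonstandard expected utility.

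The measures in Theorem \ref{T2} are dimensionally ordered in the sense of R\'enyi \cite{Ren}. When conditional probabilities are given and are countably additive, the family is well ordered (Spohn \cite{Spo}) and its members are bounded (Armstrong \cite{Arm}). Halpern \cite[Examples 3.3 and 3.4]{Hal} shows how both properties can fail under finite additivity. Theorem \ref{T4} obtains them from a restriction on the size of the hierarchy instead. Our singularity condition is an approximate form of the one that defines Halpern's structured systems.

Section \ref{setting} gives the setting and the axioms, Section \ref{results} the results, and Section \ref{conclusion} concludes. The remaining proofs are in the appendices.

\section{Setting and Axioms}\label{setting}

Let $S$ be a set of states, $\Sigma$ a $\sigma$-algebra of events, and $O$ a set of outcomes. An act is a map $f:S\to O$ with finite range and with $f^{-1}(x)\in\Sigma$ for all $x$. Outcomes $x,y,z,w$ are identified with constant acts. The primitive is a binary relation $\succsim$ on acts, with strict part $\succ$ and symmetric part $\sim$. Partitions are measurable and measures are finitely additive. A measure $\mu$ is \emph{convex-valued} if, whenever $0\le t<\mu(A)$, some event $B\subseteq A$ has $\mu(B)=t$.

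\begin{notation}
The act $fAg$ coincides with $f$ inside $A$ and with $g$ outside $A$.
\end{notation}

The first five axioms are Savage's \cite{Sav}.

\begin{axiom}[P1]
$\succsim$ is complete and transitive.
\end{axiom}

\begin{axiom}[P2]
If $fAh\succsim gAh$, then $fAk\succsim gAk$ for every act $k$.
\end{axiom}

We write $f\succsim^A g$ if $fAh\succsim gAh$ for all $h$. The event $A$ is \emph{null} if $f\sim^A g$ for all $f,g$.

\begin{axiom}[P3]
If $A$ is non-null, then $x\succsim^A y$ if and only if $x\succsim y$.
\end{axiom}

\begin{axiom}[P4]
If $x\succ y$, $z\succ w$ and $xAy\succsim xBy$, then $zAw\succsim zBw$.
\end{axiom}

\begin{axiom}[P5]
There are outcomes $x\succ y$.
\end{axiom}

We write $A\ge B$ if $xAy\succsim xBy$ for $x\succ y$. We use freely the following elementary consequences of P1--P5 (see \cite[Chapters 2 and 3]{Sav} and \cite[Chapter 14]{Fis}).

\begin{itemize}
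\item[(F1)] If $f(s)\succsim g(s)$ for all $s\in A$, then $f\succsim^A g$. If $A,B$ are disjoint, $f\succsim^A g$ and $f\succsim^B g$, then $f\succsim^{A\cup B}g$, strictly if one premise is strict.
\item[(F2)] $\ge$ is a weak order that extends $\supseteq$, and $A>\emptyset$ exactly when $A$ is non-null. If $C$ is disjoint from $A\cup B$, then $A\ge B$ if and only if $A\cup C\ge B\cup C$.
\item[(F3)] If $A_1,A_2$ are disjoint, $A_1\ge B_1$ and $A_2\ge B_2$, then $A_1\cup A_2\ge B_1\cup B_2$, strictly if one premise is strict.
\end{itemize}

Savage's P6, which we do not assume, says that for $f\succ g$ and any outcome $x$ there is a finite partition $(S_i)$ of $S$ with $xS_if\succ g$ and $f\succ xS_ig$ for all $i$. We shall apply \emph{Savage's theorem} to derived preferences, in the following form. A relation on finite-valued acts over a $\sigma$-algebra that satisfies P1--P6 is represented by $\int u(f)\,dP$, where the probability $P$ is unique and convex-valued, and $u$ is nonconstant and unique up to a positive affine transformation. See \cite{Sav,Fis}, and \cite{Kop} for general domains of events.

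Our continuity axiom lets the partitioned event depend on the comparison.

\begin{definition}[localization]
An event $E$ localizes $f\succ g$ if
\begin{itemize}
\item[(i)] $fEg\succ gEf$, and
\item[(ii)] for all outcomes $x,y$ there is a finite partition $(E_i)$ of $E$ such that $xE_if\succ yE_ig$ for all $i$.
\end{itemize}
\end{definition}

Condition (i) says that the agent would rather follow the better act inside $E$ than outside it. Condition (ii) is small-event continuity on $E$.

\begin{axiom}[LC, local continuity]
Every strict preference is localized by some event.
\end{axiom}

We denote by LC$_0$ the restriction of LC to strict preferences of the form $xAy\succ y$.

The last axiom is in the spirit of Luce's condition that standard sequences be finite \cite{Luc}. It applies only to events of roughly equal likelihood, so it leaves room for infinitely unlikely events.

\begin{axiom}[NL, no infinite lottery]
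There is no infinite sequence of pairwise disjoint events such that $A_i<A_j\cup A_k$ for all distinct $i,j,k$.
\end{axiom}

By Savage's theorem, P1--P6 imply NL, and they imply LC with $E=S$.

\section{Results}\label{results}

We start with the hierarchy. Write $A\sqsubseteq B$ if $A$ is a finite union of events each of which is $\le B$. The first two theorems are proved in Appendix \ref{AppA}.

\begin{theorem}\label{T1}
Assume P1--P5 and LC$_0$. Then $\sqsubseteq$ is a weak order on $\Sigma$, and the null events form its lowest class. The class of $A\cup B$ is the higher of the classes of $A$ and $B$.
\end{theorem}

Let $\ell(A)$ be the class of $A$. The classes of non-null events are the \emph{levels}, and the linearly ordered set of levels is the \emph{hierarchy}. Note that $\ell(A)>\ell(B)$ implies $A>B$.

Next we define the indexed preferences. An act is better given $A$ if its advantage survives an exchange of outcomes on a part of $A$ that is not infinitely less likely than $A$.

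\begin{definition}[indexed preference]\label{indexed}
Let $A$ be non-null. We write $f\succ_A g$ if there is an event $K\subseteq A$ such that $\ell(K)=\ell(A)$, $f(s)\succ g(s)$ for all $s\in K$, and $gKf\succsim^A fKg$. We write $f\succsim_A g$ if $g\succ_A f$ fails.
\end{definition}

\begin{theorem}\label{T2}
Assume P1--P5 and LC$_0$. For every level $\alpha$ there are a convex-valued measure $\mu_\alpha:\Sigma\to[0,\infty]$ and a function $u_\alpha:O\to\mathbb R$ representing $\succsim$ on outcomes, with the following properties.
\begin{itemize}
\item[(a)] $\mu_\alpha(A)=0$ if $\ell(A)<\alpha$, and $0<\mu_\alpha(A)<\infty$ if $\ell(A)=\alpha$. For every event $A$,
\begin{equation}\label{sup}
\mu_\alpha(A)=\sup\{\mu_\alpha(B):B\subseteq A,\ \ell(B)\le\alpha\}.
\end{equation}
\item[(b)] If $\ell(A)=\alpha$, then
\[
\int_A u_\alpha(f)\,d\mu_\alpha>\int_A u_\alpha(g)\,d\mu_\alpha
\iff f\succ_A g\implies f\succ^A g .
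\]
\item[(c)] NL holds if and only if $\mu_\alpha(S)<\infty$ for every $\alpha$.
\end{itemize}
\end{theorem}

Theorem \ref{T2} does not say how a tie at the level of $A$ is broken. To state what LC adds, we need two definitions.

\begin{definition}[system]
A system consists of a nonempty linearly ordered set $\Lambda$, convex-valued probabilities $(P_\alpha)_{\alpha\in\Lambda}$ on $\Sigma$, and nonconstant, ordinally equivalent real functions $(u_\alpha)_{\alpha\in\Lambda}$ on $O$, such that:
\begin{itemize}
\item[(S1)] for every $\alpha$ and $\varepsilon>0$, some event $E$ has $P_\alpha(E)>1-\varepsilon$ and $P_\beta(E)=0$ for all $\beta>\alpha$;
\item[(S2)] for every event $A$, the set $\{\alpha:P_\alpha(A)>0\}$ is empty or has a highest element.
\end{itemize}
\end{definition}

Under P1--P5, LC$_0$ and NL, Theorem \ref{T2} shows that the hierarchy, with $u_\alpha$ and $P_\alpha=\mu_\alpha/\mu_\alpha(S)$, is a system. We call it \emph{canonical}. We identify systems that differ only by an order isomorphism of $\Lambda$ and a positive affine transformation of each $u_\alpha$. For any system, put
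\[
\Delta_\alpha(f,g)=\int\bigl(u_\alpha(f)-u_\alpha(g)\bigr)\,dP_\alpha .
\]

\begin{definition}[representation]
A pair $(f,g)$ is resolved if $\{\alpha:\Delta_\alpha(f,g)\ne0\}$ is empty or has a highest element. The relation $\succsim$ respects the system if, for every resolved pair, $f\succsim g$ holds exactly when this set is empty or $\Delta_\alpha(f,g)>0$ at its highest element. The system represents $\succsim$ if, in addition, every pair is resolved.
\end{definition}

We call $\Lambda$ \emph{well ordered} if each nonempty subset has a highest element. In that case (S2) is automatic and every pair is resolved.

\begin{theorem}[Representation Result]\label{T3}
The relation $\succsim$ satisfies P1--P5, LC and NL if and only if some system represents it. The representing system is unique and is the canonical one.
\end{theorem}

\begin{proof}
Necessity and uniqueness are Lemma \ref{nec} in Appendix \ref{AppB}. For sufficiency, assume the axioms and take the canonical system.

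Call $(f',g')$ an \emph{$\alpha$-modification} of $(f,g)$ if $f'=f$ and $g'=g$ outside an event $A$ with $\ell(A)\le\alpha$. By Theorem \ref{T1} this is an equivalence relation on pairs. An $\alpha$-modification leaves $\Delta_\beta$ unchanged for $\beta>\alpha$. Lemma \ref{exchange} in Appendix \ref{AppB} shows that, for every $\alpha$-modification,
\begin{equation}\label{ex}
f\succsim g\ \text{ and }\ \Delta_\alpha(f',g')>\Delta_\alpha(f,g)\quad\Longrightarrow\quad f'\succ g'.
\end{equation}
Call $(f,g)$ \emph{$\alpha$-reversible} if it has $\alpha$-modifications $(f',g')$ and $(f'',g'')$ with $f'\succsim g'$ and $g''\succsim f''$. This property passes to $(g,f)$, to $\alpha$-modifications, and to higher levels.

\emph{Step 1. Let $E$ localize $f\succ g$. Then $E$ is non-null, and $\alpha=\ell(E)$ is the lowest level at which $(f,g)$ is reversible. Moreover, some $\alpha$-modification has $f_1\succ g_1$ and $\Delta_\alpha(f_1,g_1)<\Delta_\alpha(f,g)$.}

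If $g\succsim^E f$, then $gEf\succsim f\succ g\succsim fEg$, contrary to (i). So $f\succ^E g$. Hence $E$ is non-null and, by Theorem \ref{T2}(b),
\[
d:=\int_E\bigl(u_\alpha(f)-u_\alpha(g)\bigr)\,dP_\alpha\ge0 .
\]
Take $x\succ y$ and a partition $(E_i)$ of $E$ with $yE_if\succ xE_ig$ for all $i$. Then
\[
\sum_i\bigl[\Delta_\alpha(yE_if,xE_ig)-\Delta_\alpha(f,g)\bigr]
=\bigl(u_\alpha(y)-u_\alpha(x)\bigr)P_\alpha(E)-d<0,
\]
so one of these pairs serves as $(f_1,g_1)$.

The modification $(gEf,fEg)$ shows that $(f,g)$ is $\alpha$-reversible. If $\beta<\alpha$, any $\beta$-modification $(f',g')$ of $(f,g)$ is an $\alpha$-modification of $(f_1,g_1)$ with a larger $\Delta_\alpha$. By \eqref{ex}, $f'\succ g'$. Thus $(f,g)$ is not $\beta$-reversible.

\emph{Step 2. If $(f,g)$ is $\beta$-reversible and $f\succsim g$, then $\Delta_\beta(f,g)\ge0$.}

Suppose $\Delta_\beta(f,g)=-\eta<0$. By \eqref{sup} there is an event $A$ of level $\beta$ with
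\[
\int_{S\sm A}|u_\beta(f)-u_\beta(g)|\,dP_\beta<\eta .
\]
Put $h=gAf$. Then $(h,g)$ is a $\beta$-modification of $(f,g)$ and $|\Delta_\beta(h,g)|<\eta$, so $h\succ g$ by \eqref{ex}. Let $E$ localize $h\succ g$. Since $(h,g)$ is $\beta$-reversible, Step 1 gives $\ell(E)\le\beta$. Hence $(gEh,hEg)$ is also a $\beta$-modification of $(f,g)$, and again $|\Delta_\beta(gEh,hEg)|<\eta$. Now \eqref{ex} gives $gEh\succ hEg$, which contradicts (i).

\emph{Step 3. The canonical system represents $\succsim$.}

If $f\sim g$, then $(f,g)$ and $(g,f)$ are reversible at every level, and Step 2 gives $\Delta_\beta(f,g)=0$ for all $\beta$.

If $f\succ g$, take $E$, $\alpha$ and $(f_1,g_1)$ as in Step 1. Step 2 gives
\[
\Delta_\alpha(f,g)>\Delta_\alpha(f_1,g_1)\ge0 .
\]
For $\beta>\alpha$, Step 2 gives $\Delta_\beta(f,g)\ge0$. It also applies to $(fEg,gEf)$, which is an $\alpha$-modification of $(g,f)$, and yields
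\[
0\le\Delta_\beta(fEg,gEf)=-\Delta_\beta(f,g).
\]
So $\alpha$ is the highest level of difference, and it favors $f$. Since $\succsim$ is complete, all pairs are covered.
\end{proof}

Top events need not exist. Let $S=\{1,2,\dots\}\times[0,1]$ with its Borel sets, and let $\lambda_n$ be Lebesgue measure on the $n$th copy of $[0,1]$. Take as higher belief the limit of $\lambda_n$ along a free ultrafilter, and as lower belief $\sum_n2^{-n}\lambda_n$. Finite unions of copies verify (S1) at the lower level, so these beliefs, with any nonconstant, ordinally equivalent utilities, define a preference satisfying our axioms. Yet every event of probability one for the lower belief has probability one for the higher belief too.

We now ask which hierarchies occur. Let $\cc$ be the cardinality of the continuum. The last two theorems are proved in Appendix \ref{AppC}.

\begin{theorem}[Shape of the hierarchy]\label{T4}
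\leavevmode
\begin{itemize}
\item[(a)] Assume P1--P5 and LC$_0$. Suppose the hierarchy has no strictly decreasing sequence of length $\omega_1$, as is the case if it embeds in $\mathbb R$. Then it is countable and well ordered, and NL holds.
\item[(b)] Under P1--P5, LC$_0$ and NL, a hierarchy with fewer than $\cc$ levels is well ordered.
\item[(c)] Every nonempty linear order $\Gamma$ is a lower segment of the hierarchy of a preference satisfying P1--P5, LC and NL on a suitable state space. If $\Gamma$ is well ordered, it can be the whole hierarchy. If $\Gamma$ is countable, the state space can be standard Borel and the number of levels at most $\cc$.
\item[(d)] P1--P5 and LC do not imply NL.
\end{itemize}
\end{theorem}

Taking $\Gamma=\mathbb Q$ in (c) shows that the bound in (b) is sharp.

Finally, we return to \cite{CS}. By Theorems 1--3 of that paper and the proof of its Theorem 3, its axioms\footnote{We read the first equivalence in $P2\frac12$ as an implication from left to right, and the prizes in $P4\frac12$ as strictly ranked. The rule in \cite{CS} is stated through inclusions of top events. It takes the form below because the top events are cofinal in each class, and those in one class share a representation.} yield a system in which every nonempty event has positive probability at some level. The preference is a weak order that obeys the rule
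\begin{equation}\label{rule}
f\succsim g\iff\forall\alpha\ \bigl[\Delta_\alpha(f,g)<0\Rightarrow\exists\beta>\alpha\ \ \Delta_\beta(f,g)>0\bigr].
\end{equation}
Every preference in Theorem \ref{T3} also obeys \eqref{rule}. The next result goes in the other direction.

\begin{theorem}[The postulated rule]\label{T5}
Let $\succsim$ be a weak order that obeys \eqref{rule} for some system.
\begin{itemize}
\item[(a)] It satisfies P1--P5, LC$_0$ and NL, and the system is the canonical one. It satisfies LC if and only if all pairs are resolved. This is so whenever the hierarchy is well ordered or all beliefs are countably additive.
\item[(b)] Unresolved pairs are strictly ranked. Reversing the ranking of all of them gives a preference that satisfies P1--P5, LC$_0$ and NL and has the same canonical system, hence the same indexed preferences.
\item[(c)] If every nonempty event has positive probability at some level, then the hierarchy is uncountable and $\Sigma$ has no minimal nonempty event. In particular, $\Sigma$ contains no singleton and is not countably generated.
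\end{itemize}
\end{theorem}

\section{Conclusion}\label{conclusion}

Given P1--P5 and NL, letting the event in Savage's continuity axiom depend on the comparison produces the whole lexicographic model: the hierarchy, the indexed preferences, the level-dependent utilities and the rule of comparison. The argument does not proceed by induction on levels, which is why it needs no well ordering. It remains to extend it to acts with infinitely many outcomes and to beliefs with overlapping supports.

\appendix

\section{The Hierarchy and the Indexed Preferences}\label{AppA}

Throughout this appendix we assume P1--P5 and LC$_0$.

\begin{lemma}[splitting]\label{split}
Let $A$ be non-null.
\begin{itemize}
\item[(a)] If $z\succsim x\succ y\succsim w$, there are an event $B\subseteq A$ with $B>A\sm B$ and a finite partition of $B$ whose cells $D$ satisfy $wDx\succ^A zDy$.
\item[(b)] $A$ has a finite partition whose cells $D$ satisfy $D<A\sm D$.
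\end{itemize}
\end{lemma}

\begin{proof}
Put $f=xAy$, let $E$ localize $f\succ y$, and let $B=A\cap E$. Condition (i) reads $B>A\sm B$. By (ii), $E$ has a partition with $wE_if\succ zE_iy$. For $D=E_i\cap A$, (F1) gives
\[
wDf\succsim wE_if\succ zE_iy\succsim zDy .
\]
The two outer acts equal $y$ outside $A$, which proves (a). For (b), take $z=x$ and $w=y$, and add the cell $A\sm B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The relation $\sqsubseteq$ contains $\le$, so it is complete. For transitivity it suffices to show that
\[
A\le B_1\cup\dots\cup B_n\ \text{ and }\ B_1,\dots,B_n\le C\quad\Longrightarrow\quad A\sqsubseteq C .
\]
We use induction on $n$. The claim is clear if $n=1$ or $A$ is null. Otherwise let $B'=B_1\cup\dots\cup B_{n-1}$, and let $D$ be a cell from Lemma \ref{split}(b). If $D>B_n$ and $D>B'$, then also $A\sm D>B'$, and (F3) gives $A>B'\cup B_n$, a contradiction. So $D\le B_n$ or $D\le B'$, and in both cases $D\sqsubseteq C$. Taking the union of the cells gives $A\sqsubseteq C$.

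A null event is $\le$ every event, and a finite union of null events is null. So the null events form the lowest class. Finally, if $B\le A$, then $A\sqsubseteq A\cup B\sqsubseteq A$.
\end{proof}

For the next four lemmas, fix an event $A$ of level $\alpha$. All events are subsets of $A$, and acts are restricted to $A$. We write $\{f\succ g\}$ for $\{s\in A:f(s)\succ g(s)\}$, and similarly $\{f\nsim g\}$. Call an event \emph{substantial} if its level is $\alpha$, and \emph{negligible} otherwise. Theorem \ref{T1}, Lemma \ref{split}(b) and (F3) give the following facts.

\begin{itemize}
\item[(E1)] Finite unions of negligible events are negligible. A negligible event is $<$ every substantial event.
\item[(E2)] If $D$ is substantial, $A$ has a finite partition into events $\le D$. So every substantial event has a substantial subevent $\le D$.
\item[(E3)] Every substantial $D$ has a substantial subevent $D'<D\sm D'$. Then $D\sm D'$ is substantial, and $C_1,C_2\le D'$ implies $C_1\cup C_2\le D$.
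\end{itemize}

The letter $X$ denotes a finite set of outcomes containing the ranges of the acts under discussion. Given $X$, an act $f'$ is \emph{$D$-close} to $f$ if it takes values in $X$ and $\{f'\nsim f\}\le D$. A statement holds for all $f'$ \emph{near} $f$ if, for some substantial $D$, it holds for all $f'$ that are $D$-close to $f$. Finitely many such statements can be combined by taking the least likely $D$.

\begin{lemma}[compensation]\label{comp}
Suppose $\{f\succ g\}$ is substantial and $\{g\succ f\}$ is negligible. Then, for every $X$, we have $f'\succ^A g'$ for all $f'$ near $f$ and $g'$ near $g$.
\end{lemma}

\begin{proof}
There is a substantial event $G$ on which $f$ and $g$ are constant, with values $x\succ y$. Let $z$ be a best and $w$ a worst outcome in $X$. For disjoint $H,C$, say that $H$ \emph{outweighs} $C$ if $xHw\succ^{H\cup C}yHz$.

By (E3), split $G$ into substantial events $G_1,G_2,G_3$, with $G_1$ the least likely. Apply Lemma \ref{split}(a) to $G_1$. The resulting event $B$ is substantial, so it has a substantial cell $D$, and $H=G_1\sm D$ outweighs $D$.

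Let $C\le D$ be arbitrary, and put $H'=(G_2\cup G_3)\sm C$. We show that $H'$ outweighs $C$. If $H'<G_2$, then $C\le G_3$ and (F3) would give $H'\cup C<G_2\cup G_3$, although $H'\cup C\supseteq G_2\cup G_3$. So $H'\ge G_2\ge H$. In the next two displays, acts are listed by their values on disjoint events and compared conditionally on the union of those events. On $(D,H,H')$ we have
\[
(w,y,x)\succsim(w,x,y)\succ(z,y,y).
\]
By P2, $H'$ outweighs $D$. Also $D\sm C\ge C\sm D$, so on $(H',C\cap D,C\sm D,D\sm C)$ we have
\[
(x,w,w,z)\succsim(x,w,z,w)\succ(y,z,z,z).
\]
By P2, $H'$ outweighs $C$.

For $f'$ near $f$ and $g'$ near $g$, (E1) and (E3) show that
\[
C=\{f'\nsim f\}\cup\{g'\nsim g\}\cup\{g\succ f\}
\]
satisfies $C\le D$. For this $C$, (F1) gives $f'\succ^{H'\cup C}g'$. On the rest of $A$ we have $f'(s)\succsim g'(s)$. Hence $f'\succ^A g'$.
\end{proof}

\begin{lemma}[robustness]\label{robust}
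The following are equivalent.
\begin{itemize}
\item[(1)] $f\succ_A g$.
\item[(2)] For every $X$, $f'\succ^A g'$ for all $f'$ near $f$ and $g'$ near $g$.
\item[(3)] The same holds for some $X$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K$ be as in Definition \ref{indexed}. Two applications of Lemma \ref{comp} give
\[
f'\succ^A gKf\succsim^A fKg\succ^A g'
\]
for $f'$ near $f$ and $g'$ near $g$. So (1) implies (2), which implies (3).

Suppose (3) holds with the event $D$, and put $N=\{f\succ g\}$. If $N$ were negligible, $gNf$ would be $D$-close to $f$, although $g\succsim^A gNf$ by (F1). So $N$ has a substantial subevent $K\le D$, and (3) gives $gKf\succ^A fKg$.
\end{proof}

In particular, $f\succ_A g$ implies $f\succ^A g$, and the hypothesis of Lemma \ref{comp} implies $f\succ_A g$.

\begin{lemma}[mixed transitivity]\label{mixed}
If $f\succ_A g\succsim^A h$ or $f\succsim^A g\succ_A h$, then $f\succ_A h$.
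\end{lemma}

\begin{proof}
Fix $X$ containing the three ranges. Suppose $f\succ_A g\succsim^A h$, and let $D$ witness Lemma \ref{robust}(2) for $(f,g)$. We show that $f'\succ^A h'$ for $f'$ near $f$ and $h'$ near $h$.

First let $\{h\succ g\}$ be substantial, and choose a substantial $K\le D$ inside it. Lemma \ref{comp} applies to the pair $(h,gKh)$. So for $h'$ near $h$,
\[
g\succsim^A h\succ^A gKh'.
\]
The outer acts agree on $K$, so P2 gives $h'Kg\succ^A h'$. Since $h'Kg$ is $D$-close to $g$, we get $f'\succ^A h'Kg\succ^A h'$.

If $\{h\succ g\}$ is negligible and $\{g\succ h\}$ is substantial, Lemma \ref{comp} gives $f'\succ^A g\succ^A h'$. If both are negligible, then acts near $h$ are $D$-close to $g$ by (E1) and (E3), and again $f'\succ^A h'$.

Now suppose $f\succsim^A g\succ_A h$, with $D$ a witness for $(g,h)$. If $\{g\succ f\}$ is substantial, choose a substantial $K\le D$ inside it. Lemma \ref{comp} gives $gKf'\succ^A f\succsim^A g$ for $f'$ near $f$. By P2 and the choice of $D$, $f'\succ^A f'Kg\succ^A h'$. The other two cases are as before.
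\end{proof}

\begin{lemma}\label{savage}
The relation $\succsim_A$ satisfies P1--P6 on the state space $A$. Its null events are the negligible ones, and it agrees with $\succsim$ on outcomes.
\end{lemma}

\begin{proof}
\emph{P1.} The relation $\succ_A$ is asymmetric, since it implies $\succ^A$. We check negative transitivity. Let $f\succ_A g$ with witness $K$, and let $h$ be any act. By Lemma \ref{comp}, $f\succ_A gKf$ and $fKg\succ_A g$. If $gKf\succsim^A h$, Lemma \ref{mixed} gives $f\succ_A h$. Otherwise $h\succ^A gKf\succsim^A fKg$, and it gives $h\succ_A g$.

\emph{P2.} A witness $K$ for $fBh\succ_A gBh$ lies in $B$. By P2 for $\succsim$, it remains a witness when $h$ is changed.

\emph{P3 and P5.} A negligible $B$ contains no witness, so it is null for $\succsim_A$. If $B$ is substantial, Lemma \ref{comp} and Definition \ref{indexed} show that $xBh\succ_A yBh$ if and only if $x\succ y$.

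\emph{P4.} For $x\succ y$, we have $xBy\succ_A xCy$ if and only if some substantial $K\subseteq B\sm C$ satisfies $B\sm K\ge C\cup K$. This condition does not involve $x$ or $y$.

\emph{P6.} Let $f\succ_A g$ and $x\in O$. Take $X\ni x$, take $D$ from Lemma \ref{robust}(2), and take $D'$ from (E3). Partition $A$ into finitely many events $A_i\le D'$. An act that is $D'$-close to $xA_if$ is $D$-close to $f$. So Lemma \ref{robust}(3) gives $xA_if\succ_A g$. Likewise $f\succ_A xA_ig$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For each non-null $A$, Savage's theorem gives a representation $(P_A,u_A)$ of $\succsim_A$. For $B\subseteq A$, we have $P_A(B)>0$ exactly when $\ell(B)=\ell(A)$. In that case Definition \ref{indexed} shows that $f\succ_B g$ if and only if $fBh\succ_A gBh$. By uniqueness, $P_B=P_A(\cdot\mid B)$, and $u_B$ is a positive affine transformation of $u_A$.

Fix an event $A_\alpha$ of level $\alpha$ and put $u_\alpha=u_{A_\alpha}$. For $\ell(B)\le\alpha$, put
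\[
\mu_\alpha(B)=P_A(B)/P_A(A_\alpha),
\]
where $A\supseteq B\cup A_\alpha$ has level $\alpha$. Comparing two choices of $A$ with their union shows that the value does not depend on $A$. The events with $\ell(B)\le\alpha$ form an ideal, on which $\mu_\alpha$ is additive and convex-valued. Formula \eqref{sup} extends $\mu_\alpha$ to $\Sigma$ and preserves both properties. Parts (a) and (b) follow. Note that, by (b), $\mu_\alpha(B)>\mu_\alpha(C)$ implies $B>C$ for events in this ideal.

For (c), suppose $\mu_\alpha(S)=\infty$. If $\ell(U)\le\alpha$, then $\mu_\alpha(S\sm U)=\infty$, so $S\sm U$ contains an event of level $\alpha$ and measure $1$. Inductively we get infinitely many disjoint such events, and they violate NL.

Conversely, let $(A_n)$ violate NL. The event $A_1\cup A_2$ is non-null. Let $\alpha$ be its level, and assume without loss that $\ell(A_1)=\alpha$. Every $A_n$ has $\ell(A_n)\le\alpha$. If $\mu_\alpha$ were finite, we would have $\mu_\alpha(A_j\cup A_k)<\mu_\alpha(A_1)$ for large $j,k$. Then $A_1>A_j\cup A_k$, a contradiction.
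\end{proof}

\section{Lemmas for the Representation Theorem}\label{AppB}

The first lemma extends Theorem \ref{T2}(b) to acts that may differ arbitrarily outside the event being modified.

\begin{lemma}[exchange]\label{exchange}
Assume P1--P5, LC$_0$ and NL. In the canonical system, \eqref{ex} holds for every $\alpha$-modification $(f',g')$ of $(f,g)$.
\end{lemma}

\begin{proof}
Let the pairs agree outside $A$. Enlarging $A$, assume $\ell(A)=\alpha$. Let $x$ be a best and $y$ a worst outcome of the four acts. Since the two values of $\Delta_\alpha$ differ, $x\succ y$. Normalize $u_\alpha(x)=1$ and $u_\alpha(y)=0$, and put $U(h)=\int_A u_\alpha(h)\,dP_A$. Choose $\eta>0$ with
\[
U(f')-U(g')>U(f)-U(g)+4\eta ,
\]
and set
\begin{align*}
a&=\min\{1,U(f)+\eta\},& b&=\max\{0,U(g)-\eta\},\\
a'&=\max\{0,U(f')-\eta\},& b'&=\min\{1,U(g')+\eta\}.
\end{align*}
Then $a'-b'>a-b$. For $t\in\{0,1,a,b,a',b'\}$, choose events $A_t\subseteq A$, increasing in $t$, with $P_A(A_t)=t$, $A_0=\emptyset$ and $A_1=A$. For $B\subseteq A$, let $h[B]$ be the act equal to $x$ on $B$, to $y$ on $A\sm B$, and to $h$ outside $A$. We have
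\[
f[A_a]\succsim f\succsim g\succsim g[A_b],\qquad f'\succsim f[A_{a'}],\qquad g[A_{b'}]\succsim g'.
\]
Indeed, $f[A_a]\succsim f$ follows from (F1) if $a=1$, and from Theorem \ref{T2}(b) otherwise. The other three comparisons are obtained in the same way.

Replacing $x$ by $y$ on $A_a\cap A_b$ in both acts, P2 gives
\[
f[A_a\sm A_b]\succsim g[A_b\sm A_a].
\]
The events $A_{a'}\sm A_{b'}$ and $A_a\sm A_b$ have probabilities $(a'-b')^+$ and $(a-b)^+$. So either the first has strictly larger probability or both are empty. The same holds for $A_b\sm A_a$ and $A_{b'}\sm A_{a'}$, and the four events are not all empty. Hence
\[
f[A_{a'}\sm A_{b'}]\succ g[A_{b'}\sm A_{a'}].
\]
By P2, $f[A_{a'}]\succ g[A_{b'}]$, and so $f'\succ g'$.
\end{proof}

\begin{lemma}[necessity and uniqueness]\label{nec}
\leavevmode
\begin{itemize}
\item[(a)] Suppose $\succsim$ satisfies P1--P5 and respects a system. Then every resolved strict preference is localized by some event, LC$_0$ and NL hold, and the system is canonical.
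\item[(b)] If a system represents $\succsim$, then P1--P5, LC and NL hold.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $f\succ g$ be resolved, with highest level of difference $\alpha$. By (S1), choose $E$ with $P_\beta(E)=0$ for all $\beta>\alpha$ and
\[
\int_{S\sm E}|u_\alpha(f)-u_\alpha(g)|\,dP_\alpha<\tfrac12\Delta_\alpha(f,g).
\]
The pair $(fEg,gEf)$ has $\Delta_\alpha>0$ and $\Delta_\beta=0$ for $\beta>\alpha$. Given $x$ and $y$, so does every pair $(xE_if,yE_ig)$ once $E$ is cut into cells of small enough $P_\alpha$-probability. Thus $E$ localizes $f\succ g$. The pairs $(xAy,y)$ are resolved by (S2), so LC$_0$ holds.

An event is null exactly when all $P_\alpha$ vanish on it. For non-null $A$, let $m(A)$ be the highest $\alpha$ with $P_\alpha(A)>0$. If $m(A)\le m(B)=\beta$, cut $A$ into finitely many pieces of $P_\beta$-probability less than $P_\beta(B)$. Each piece is $<B$, so $A\sqsubseteq B$. If $m(A)>m(B)$, then whenever $A$ is a finite union, one of the pieces has positive $P_{m(A)}$-probability and is $>B$. So $A\not\sqsubseteq B$. By (S1), $m$ is onto $\Lambda$. Hence $m$ identifies the hierarchy with $\Lambda$.

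Let $\ell(A)=\alpha$, and put $d(B)=\int_B(u_\alpha(f)-u_\alpha(g))\,dP_\alpha$. If $K$ witnesses $f\succ_A g$, then $d(A)\ge2d(K)>0$. Conversely, if $d(A)>0$, choose $K\subseteq A$ of positive $P_\alpha$-probability, with $f(s)\succ g(s)$ on $K$ and $2d(K)<d(A)$. This $K$ is a witness. So $(P_\alpha(\cdot\mid A),u_\alpha)$ represents $\succsim_A$.

By the uniqueness in Savage's theorem, $u_\alpha$ is the canonical utility up to a positive affine transformation, and $P_\alpha$ is proportional to $\mu_\alpha$ on the events with $\ell(B)\le\alpha$. By (S1), $P_\alpha$ also satisfies \eqref{sup}, so the two measures are proportional on $\Sigma$. Thus $\mu_\alpha$ is finite, NL holds by Theorem \ref{T2}(c), and the system is canonical.

(b) Completeness holds because all pairs are resolved. Consider the real functions on $\Lambda$ that vanish identically or are positive at a highest point of their support. They are closed under addition, and $\Delta_\alpha(f,h)=\Delta_\alpha(f,g)+\Delta_\alpha(g,h)$. This gives transitivity.

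The ranking of a pair depends only on the signs of its $\Delta_\alpha$. Now $\Delta_\alpha(fAh,gAh)$ does not depend on $h$, and
\begin{align*}
\Delta_\alpha(xAh,yAh)&=P_\alpha(A)\bigl(u_\alpha(x)-u_\alpha(y)\bigr),\\
\Delta_\alpha(xAy,xBy)&=\bigl(P_\alpha(A)-P_\alpha(B)\bigr)\bigl(u_\alpha(x)-u_\alpha(y)\bigr).
\end{align*}
As the utilities are nonconstant and ordinally equivalent, P2--P5 follow. Part (a) gives LC and NL.
\end{proof}

\section{The Shape of the Hierarchy}\label{AppC}

We use two standard facts of set theory \cite{Jec}. Every countably infinite set has a family of $\cc$ infinite subsets that is \emph{almost disjoint}, meaning that any two members have finite intersection. Next, write $M'\subseteq^*M$ if $M'\sm M$ is finite. Then every countable $\subseteq^*$-chain of infinite subsets of $\mathbb N$ has an infinite $\subseteq^*$-lower bound. We also use the following observation: if a finite measure vanishes on the pairwise intersections of a family of events, then it is positive on at most countably many of them.

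\begin{proof}[Proof of Theorem \ref{T4}(a) and (b)]
Suppose that the hierarchy is not well ordered or that NL fails. In the first case there are events $A_n$ of strictly increasing levels. Removing from each its predecessors makes them disjoint without changing their levels. In the second case, the proof of Theorem \ref{T2}(c) gives disjoint events $A_n$ of one level $\alpha$ with $\mu_\alpha(A_n)=1$.

For infinite $M\subseteq\mathbb N$, put $U_M=\bigcup_{n\in M}A_n$. In both cases $\ell(U_M)>\ell(A_n)$ for all $n$. In the second case this is because $\mu_\alpha(U_M)=\infty$. Hence $M'\subseteq^*M$ implies $\ell(U_{M'})\le\ell(U_M)$.

Let $\mathcal A$ be an almost disjoint family of $\cc$ infinite subsets of $M$. If $\beta$ is above every $\ell(A_n)$ and $\mu_\beta(U_M)<\infty$, the observation shows that at most countably many $M'\in\mathcal A$ have $\ell(U_{M'})=\beta$. Under NL every $\mu_\beta$ is finite, so there are at least $\cc$ levels. This proves (b).

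With or without NL, we may take $\beta=\ell(U_M)$. So every infinite $M$ has an infinite subset $M'$ with $\ell(U_{M'})<\ell(U_M)$. Iterate this step, taking an infinite $\subseteq^*$-lower bound at each countable limit ordinal. The result is a strictly decreasing $\omega_1$-sequence of levels. Thus, if there is no such sequence, NL holds and the hierarchy is well ordered. It is then countable, since otherwise its highest $\omega_1$ levels would form such a sequence.
\end{proof}

For the constructions, let $S=\Gamma\times[0,1]$, and let $\Sigma$ consist of the sets all of whose sections are Borel. Let $\lambda_\gamma(A)$ be the Lebesgue measure of the section of $A$ at $\gamma$, and let $\lambda=\sum_\gamma\lambda_\gamma$. Define the ideals
\[
\mathcal I_0=\{A:\lambda_\gamma(A)>0\text{ for only finitely many }\gamma\},\qquad
\mathcal I_1=\{A:\lambda(A)<\infty\}.
\]

\begin{lemma}\label{upper}
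Let $\Gamma$ be countably infinite and $\mathcal I\in\{\mathcal I_0,\mathcal I_1\}$. There are convex-valued probabilities $Q_\xi$ vanishing on $\mathcal I$ and events $E_\xi$, for $\xi<\cc$, such that $Q_\xi(E_\xi)=1$, $Q_\eta(E_\xi)=0$ for $\eta<\xi$, and every event outside $\mathcal I$ contains some $E_\xi$.
\end{lemma}

\begin{proof}
Enumerate $\Sigma\sm\mathcal I$ as $(A_\xi)_{\xi<\cc}$ and proceed by recursion. The event $A_\xi$ contains disjoint events $B_n\in\mathcal I$ with $0<\lambda(B_n)<\infty$, such that $\lambda(C\mid B_n)\to0$ for all $C\in\mathcal I$. For $\mathcal I_0$, take its sections of positive measure. For $\mathcal I_1$, take disjoint subsets of measure $1$.

As $M$ ranges over an almost disjoint family of size $\cc$, the events $\bigcup_{n\in M}B_n$ have pairwise intersections in $\mathcal I$. Each earlier $Q_\eta$ is positive on at most countably many of them, and there are fewer than $\cc$ earlier indices. So for some $M$ the event $E_\xi=\bigcup_{n\in M}B_n$ has $Q_\eta(E_\xi)=0$ for all $\eta<\xi$. Let $Q_\xi$ be the limit of $\lambda(\cdot\mid B_n)$ along a free ultrafilter containing $M$. It is convex-valued because, for any event $C$, we can cut the same fraction out of every $C\cap B_n$.
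\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}(c) and (d)]
Use one nonconstant utility $u$ at all levels.

(c) If $\Gamma$ is well ordered, the beliefs $(\lambda_\gamma)_{\gamma\in\Gamma}$ form a system in which all pairs are resolved, and Theorem \ref{T3} applies.

Otherwise $\Gamma$ is infinite. Choose a maximal almost disjoint family $\mathcal T$ of countably infinite subsets of $\Gamma$, with $\mathcal T=\{\Gamma\}$ if $\Gamma$ is countable. Apply Lemma \ref{upper} with $\mathcal I_0$ on each $T\times[0,1]$, obtaining $Q^T_\xi$ and $E^T_\xi$, and regard $Q^T_\xi$ as a probability on $S$. List $\mathcal T$ along an ordinal and order the pairs $(T,\xi)$ lexicographically, with earlier pairs higher. Place these \emph{upper levels} above $\Gamma$, and give $\gamma\in\Gamma$ the belief $\lambda_\gamma$.

The upper beliefs vanish on $\mathcal I_0$, so $Q^{T'}_\eta(T\times[0,1])=0$ for $T'\ne T$. Thus the events $E^T_\xi$ and $\{\gamma\}\times[0,1]$ verify (S1). By maximality of $\mathcal T$, every $A\notin\mathcal I_0$ meets some $T\times[0,1]$ in an event outside $\mathcal I_0$, and so has probability one at some upper level. Since the upper levels are well ordered, (S2) holds for such $A$. An event in $\mathcal I_0$ has positive probability at only finitely many levels, so (S2) holds for it too.

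Given $f,g$, let $N=\{s\in S:f(s)\nsim g(s)\}$. If $N\in\mathcal I_0$, the acts differ at only finitely many levels. If not, $u(f)-u(g)$ is a nonzero constant on some event outside $\mathcal I_0$, so the acts differ at an upper level. In both cases the pair is resolved. By Theorem \ref{T3}, the represented preference satisfies the axioms and has this hierarchy.

(d) Take $\Gamma=\mathbb N$ and the beliefs $Q_\xi$ of Lemma \ref{upper} for $\mathcal I_1$. As above, all integrals $\int(u(f)-u(g))\,dQ_\xi$ vanish if and only if $N\in\mathcal I_1$. Rank $(f,g)$ by the sign of the first nonzero integral. If all vanish, rank it by the sign of $\int(u(f)-u(g))\,d\lambda$, which is then finite. P1--P5 follow as in Lemma \ref{nec}(b). A strict preference decided by $Q_\xi$ is localized by $E_\xi$, and one decided by $\lambda$ is localized by $N$, using cells of small measure in each case. The events $\{n\}\times[0,1]$ violate NL.
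\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
(a) The rule \eqref{rule} respects the system and depends only on the signs of the $\Delta_\alpha$. So P2--P5 hold as in Lemma \ref{nec}(b), and Lemma \ref{nec}(a) applies. It gives LC if all pairs are resolved, and Theorem \ref{T3} gives the converse.

With countably additive beliefs the hierarchy is well ordered, as in \cite{Spo}. Indeed, the union of a sequence of events of strictly increasing levels would have a level $\beta$ at which each of them has probability zero, contradicting countable additivity of $P_\beta$.

(b) Let $C(f,g)$ be the set of levels lying at or below some $\alpha$ with $\Delta_\alpha(f,g)\ne0$. Suppose it is nonempty. We claim that there are $\gamma\in C(f,g)$ and a sign $\sigma(f,g)\in\{1,-1\}$ such that $\sigma(f,g)\Delta_\beta(f,g)\ge0$ for all $\beta\ge\gamma$.

If not, both signs occur cofinally in $C(f,g)$, which then has no highest element, and \eqref{rule} gives $f\sim g$. Choose $\alpha\in C(f,g)$, an event $B$ of level $\alpha$ on which $f$ has a constant value $x$, and an outcome $y\nsim x$. Then $yBf\nsim f$. But $\Delta_\beta(yBf,g)=\Delta_\beta(f,g)$ for $\beta>\alpha$, so \eqref{rule} gives $yBf\sim g$. This contradicts transitivity and proves the claim. So $f\succ g$ if $\sigma(f,g)=1$, and $g\succ f$ if $\sigma(f,g)=-1$.

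The reversed relation uses $-\sigma(f,g)$ in place of $\sigma(f,g)$ exactly when $C(f,g)$ has no highest element. To check transitivity, suppose it ranks $f$ weakly above $g$, and $g$ weakly above $h$. The sets $C(f,g)$ and $C(g,h)$ are nested. If they differ, $(f,h)$ has the set and the sign of the pair with the larger set. If they are equal and nonempty, the two signs are equal, and $(f,h)$ has the same set and sign. If both are empty, so is $C(f,h)$. In all cases $f$ is ranked weakly above $h$. The reversed relation respects the system and depends only on the signs of the $\Delta_\alpha$. So it satisfies P2--P5, and Lemma \ref{nec}(a) applies.

(c) Convex-valuedness splits every event of positive probability into two nonempty events, so no nonempty event is minimal. A measurable singleton would be minimal. If $\Sigma$ were countably generated, so would be the intersection of those generators and complements of generators that contain a given state.

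Finally, fix $s\in S$. For every $\alpha$ and $n$, partition $S$ into $n$ cells of $P_\alpha$-probability $1/n$ and select the cell containing $s$. If $\Lambda$ were countable, the intersection of the selected cells would be a nonempty event of probability zero at every level.
\end{proof}

\end{document}
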